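\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bg{\mathbf{g}}
\def\bq{\mathbf{q}}
\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}

\begin{document}

\title{A Short Analysis of Stochastic Gradient-Push\\ on Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Nedi\'c and Olshevsky on the convergence rate of stochastic gradient-push for strongly convex functions. Earlier proofs rest on the geometric convergence of products of stochastic matrices. We replace this by one consequence of the triangle inequality: a round of communication lowers the weighted sum of pairwise distances between the nodes' estimates by at least a fixed multiple of the total distance traveled by the messages. The argument recovers the original bound with all of its constants, for general and for regular graphs. It also removes the logarithm from the $O((\ln t)/t)$ rate and saves a factor of $n$ on regular graphs with $n$ nodes.
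\end{abstract}

\section{Introduction}

We study a network whose nodes seek a minimizer of a sum of convex functions, where each node can sample noisy subgradients of one summand. When links are one-way and change over time, as they may in a wireless network, the nodes cannot in general average their estimates with doubly stochastic weights. The subgradient-push method~\cite{NO15} avoids the need for such weights by building on the push-sum protocol~\cite{KDG}.

Nedi\'c and Olshevsky~\cite{NO16} proved that this method converges at the rate $O((\ln t)/t)$ for strongly convex functions. Their result has two parts. The first is an explicit error bound, valid for nonsmooth functions whenever the iterates are bounded. The second says that the iterates are bounded when the gradients are Lipschitz. The error bound depends on a lemma about perturbed push-sum imported from~\cite{NO15}. Behind that lemma lies the geometric convergence of products of stochastic matrices, with a separate argument, of the kind given in~\cite{NOOT}, for the polynomial constants on regular graphs.

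The closest later analyses keep this foundation. Spiridonoff, Olshevsky and Paschalidis~\cite{SOP} obtain an $O(1/t)$ rate for smooth functions and a robust variant of the method, after first proving geometric convergence of the underlying push-sum. Lin and Liu~\cite{LL} obtain an $O(1/t)$ rate for the original method from an absolute probability sequence together with the matrix-product estimate of~\cite{NO15}. The order $1/t$ is therefore not new. A recent one-step Lyapunov analysis of gradient tracking~\cite{Alg} takes the contraction of matrix products as a hypothesis.

Our contribution is a proof of both parts of the result of~\cite{NO16} in which no product of mixing matrices is formed and no geometric or harmonic series is summed. The optimization argument only needs a bound on the disagreement \emph{summed over time}, and we get this bound by telescoping a sum of pairwise distances. One computation covers both general and regular graphs. Nothing is quoted beyond elementary convexity and linear algebra.

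Several ingredients come from earlier work. Our potential is, up to normalization, Gini's mean difference. The total length of the edges of an averaging system is the case $s=1$ of Chazelle's total $s$-energy~\cite{Ch11}. In~\cite{Ch18} he bounds it using the distances between pairs of sorted scalar values, with weights exponential in the difference of their ranks. Hendrickx and Tsitsiklis~\cite{HT} use related monotone sums of sorted values. Here the push-sum masses serve as the weights, and no sorting is needed. The terms of the potential are the norms of the entries of the exterior product of the value and weight vectors, an object used for ratio consensus in~\cite{GG}. The descent step is the weighted-averaging argument of~\cite{LSB,NL}, applied to the network average as in~\cite{NO16}. The boundedness proof follows the outline of~\cite{NO16}, with the standard contraction estimate for a gradient step in place of a level-set construction.

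Section~\ref{sec:results} sets up the problem and states the two theorems. Sections~\ref{sec:rate} and~\ref{sec:bounded} prove them, and Section~\ref{sec:concl} closes with two questions.

\noindent{\bf Notation}: Vectors in $\R^d$ are set in boldface. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $1$-norm and $\|\cdot\|_F$ for the Frobenius norm. A prime denotes transposition, $\1$ is the all-ones vector, and $\sigma_2(A)$ is the second-largest singular value of $A$. Sums over nodes run from $1$ to $n$.

\section{Problem, Algorithm and Main Result}\label{sec:results}

The setting is that of~\cite{NO16}. A network of $n\ge2$ nodes is to
\[
\text{minimize } F(\bz)=\sum_{j} f_j(\bz)\quad\text{over }\bz\in\R^d,
\]
where each $f_j:\R^d\to\R$ is convex. When node $j$ queries a point $\bz$, it receives $\nabla f_j(\bz)+\mathbf{N}_j(\bz)$. Here $\nabla f_j(\bz)$ is a subgradient, and the noise $\mathbf{N}_j(\bz)$ is drawn independently at each query, has mean zero, and has norm at most $c_j$ with probability~1.

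At time $t$, messages travel along the edges $E(t)$ of a directed graph $G(t)$ that has a self-loop at every node. Let $d_j(t)\le n$ be the out-degree of node $j$, and define the column-stochastic matrix $A(t)$ by $A_{ij}(t)=1/d_j(t)$ if $(j,i)\in E(t)$ and $A_{ij}(t)=0$ otherwise. For a positive integer $B$, a \emph{block} is a set of times $\{kB,\ldots,(k+1)B-1\}$ with $k\ge0$ an integer. The graph sequence is \emph{$B$-strongly-connected} if the union of the graphs over each block is strongly connected. A graph is \emph{regular} if all of its in-degrees and out-degrees are equal to one another.

Starting from deterministic points $\bx_i(0)$ and from $y_i(0)=1$, stochastic gradient-push performs, for $t\ge0$,
\begin{equation}\label{eq:alg}
\begin{aligned}
\bw_i(t+1)&=\sum_j A_{ij}(t)\bx_j(t), &\qquad y_i(t+1)&=\sum_j A_{ij}(t)y_j(t),\\
\bz_i(t+1)&=\frac{\bw_i(t+1)}{y_i(t+1)}, &
\bx_i(t+1)&=\bw_i(t+1)-\alpha(t+1)\bg_i(t+1),
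\end{aligned}
\end{equation}
where $\alpha(t)>0$ is the stepsize and $\bg_i(t)$ is the noisy subgradient of $f_i$ at $\bz_i(t)$. The output of node $i$ at time $\tau\ge2$ is
\[
\widehat\bz_i(\tau)=\frac{2}{\tau(\tau-1)}\sum_{t=2}^{\tau}(t-1)\bz_i(t).
\]

\begin{assumption}\label{as:1}
(a) The sequence $\{G(t)\}$ is $B$-strongly-connected.
(b) For every $j$ there is a $\mu_j>0$ such that
$f_j(\ba)\ge f_j(\bb)+\bs'(\ba-\bb)+\frac{\mu_j}{2}\|\ba-\bb\|^2$
for all $\ba,\bb\in\R^d$ and all subgradients $\bs$ of $f_j$ at $\bb$.
\end{assumption}

Let $\mu=\sum_j\mu_j$, and let $\bz^*$ be the unique minimizer of $F$. As in~\cite{NO16}, the error at node $i$ is measured by the convex function
\[
H_i(\bz_1,\ldots,\bz_n)=F(\bz_i)-F(\bz^*)+\sum_j\mu_j\|\bz_j-\bz^*\|^2 .
\]
The bounds involve two numbers determined by the graph sequence,
\[
\delta=\inf_{t\ge0}\min_i y_i(t),\qquad \sigma=\max_{t\ge0}\sigma_2(A(t)).
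\]

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:1} hold, and let $\alpha(t)=p/t$ with $p\mu/n\ge4$. Suppose that, with probability~1, $\|\bz_j(t)\|\le D$ for all $j$ and all $t\ge1$. Let $L_j$ be the largest norm of a subgradient of $f_j$ on the ball $\|\bz\|\le D$, and put
\[
L=\sum_jL_j,\qquad C=\sum_j(L_j+c_j),\qquad B_j=\sqrt d\,(L_j+c_j).
\]
Then $\delta\ge n^{1-nB}$, and $\delta=1$ if every $G(t)$ is regular. Furthermore, the following hold for all $i$ and all $\tau\ge2$.

(a) With $K=7Bn^2/\delta^2$,
\begin{equation}\label{eq:new}
\E\,H_i\big(\widehat\bz_1(\tau),\ldots,\widehat\bz_n(\tau)\big)
\le\frac p\tau\Big(8KLC+\frac2n\Big(L^2+\sum_jc_j^2\Big)\Big).
\end{equation}
If every $G(t)$ is regular and $\sigma<1$, one may also take $K=3/(1-\sigma)$.

(b) With $\lambda=(1-n^{-nB})^{1/(nB)}$, the right-hand side of~\eqref{eq:new} is at most
\begin{equation}\label{eq:old}
\frac{80L}{\tau\delta}\,\frac{\lambda}{1-\lambda}\sum_j\|\bx_j(0)\|_1
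+\frac{80pLn\max_jB_j}{\tau\delta(1-\lambda)}\big(1+\ln(\tau-1)\big)
+\frac p\tau\sum_j(L_j+c_j)^2 .
\end{equation}
If every $G(t)$ is regular, one may also take $\lambda=\min\{(1-1/(4n^3))^{1/B},\,\sigma\}$.
\end{theorem}

The bound~\eqref{eq:old} is Theorem~1 of~\cite{NO16}.\footnote{The condition $n\ge2$ is implicit there, since for $n=1$ that statement would require $0<\lambda\le0$.} The bound~\eqref{eq:new} is what our proof produces. It has no logarithm, and on regular graphs its network factor is of order $Bn^2$ rather than $Bn^3$.

For smooth functions, the hypothesis of bounded iterates holds automatically. This is Theorem~2 of~\cite{NO16}.

\begin{assumption}\label{as:2}
For every $j$, the function $f_j$ is differentiable and $\nabla f_j$ is $M_j$-Lipschitz on $\R^d$.
\end{assumption}

\begin{theorem}\label{thm:bounded}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\alpha(t)\to0$. Then there is a deterministic $D$ such that, with probability~1, $\|\bz_j(t)\|\le D$ for all $j$ and all $t\ge1$.
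\end{theorem}

The two theorems combine to give an $O(1/t)$ rate for strongly convex functions with Lipschitz gradients, and in particular the main result of~\cite{NO16}.

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

The idea is to regard node $j$ as a mass $y_j(t)$ placed at the point $\bz_j(t)$. In one iteration, each mass is displaced by a subgradient step and then split among the out-neighbors, and each node merges the pieces it receives at their barycenter. We show that the distance traveled in merging is paid for by a potential, which the subgradient steps raise by only $O(1/t)$. The tracks left by the pieces during a block join all the nodes, so their total length bounds the disagreement. The center of mass can then be analyzed like a centralized subgradient method.

To make this precise, note that the $y_j(t)$ are deterministic and positive, and that they sum to $n$. For $t\ge1$, put
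\begin{equation}\label{eq:move}
\bu_j(t)=\frac{\bx_j(t)}{y_j(t)}=\bz_j(t)-\frac{\alpha(t)}{y_j(t)}\,\bg_j(t),
\qquad m_{ij}(t)=A_{ij}(t)y_j(t).
\end{equation}
Thus $m_{ij}(t)$ is the mass sent from $j$ to $i$, and~\eqref{eq:alg} gives
\begin{equation}\label{eq:merge}
\sum_i m_{ij}(t)=y_j(t),\qquad \sum_j m_{ij}(t)=y_i(t+1),\qquad
\sum_j m_{ij}(t)\bu_j(t)=y_i(t+1)\bz_i(t+1).
\end{equation}

We first check that no mass becomes too small, by the usual reachability argument (cf.~\cite{NO15}).

\begin{lemma}\label{lem:mass}
Under Assumption~\ref{as:1}(a), $n^{1-nB}\le\delta\le1$. If every $G(t)$ is regular, then $y_i(t)=1$ for all $i$ and $t$.
\end{lemma}

\begin{pf}
Since $y_i(0)=1$, we have $\delta\le1$. If $(j,i)\in E(t)$, then $y_i(t+1)\ge y_j(t)/n$. For $t<nB$, the self-loops therefore give $y_i(t)\ge n^{1-nB}$. For $t\ge nB$, let $s=t-(nB-1)$ and choose $j$ with $y_j(s)\ge1$. Consider the set of nodes reachable from $j$ by using one edge at each of the times $s,s+1,\ldots$. This set never shrinks, and it grows during every block until it contains all nodes. The times $s,\ldots,t-1$ include $n-1$ blocks, so again $y_i(t)\ge n^{1-nB}$ for all $i$. Finally, $A(t)\1=\1$ when $G(t)$ is regular.
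\end{pf}

The next lemma is the key step. For masses $y=(y_j)$ at points $\bu=(\bu_j)$, define
\[
\Phi(y,\bu)=\sum_{j,k}y_jy_k\|\bu_j-\bu_k\|.
\]

\begin{lemma}\label{lem:key}
Suppose that $m_{ij}\ge0$, $\sum_im_{ij}=y_j$, $\sum_jm_{ij}=\tilde y_i$ and $\sum_jm_{ij}\bu_j=\tilde y_i\bz_i$. Then
\[
\sum_{i,j}\tilde y_i\,m_{ij}\|\bu_j-\bz_i\|\le\Phi(y,\bu)-\Phi(\tilde y,\bz).
\]
\end{lemma}

\begin{pf}
Fix $i$ and $l$. Moving first the sum over $k$ and then the sum over $j$ inside the norm, we get
\[
\sum_{j,k}m_{ij}m_{lk}\|\bu_j-\bu_k\|
\ \ge\ \sum_j\tilde y_l\,m_{ij}\|\bu_j-\bz_l\|
\ \ge\ \tilde y_i\tilde y_l\|\bz_i-\bz_l\|.
\]
Summed over all pairs $(i,l)$, the left-hand sides give $\Phi(y,\bu)$. Bound them from below by the middle expression when $l=i$, and by the right-hand expression when $l\ne i$.
\end{pf}

We apply this to the disagreement $\Delta(t)=\max_{j,k}\|\bz_j(t)-\bz_k(t)\|$.

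\begin{lemma}\label{lem:dis}
Under the hypotheses of Theorem~\ref{thm:rate}, for either value of $K$ allowed in part~(a), we have with probability~1
\[
\sum_{t=2}^\tau(t-1)\Delta(t)\le KpC(\tau-1)\qquad\text{for all }\tau\ge2.
\]
\end{lemma}

\begin{pf}
We use two elementary facts. First, for $\ba,\bb$ in the ball of radius $D$, strong convexity gives
$\mu\|\ba-\bb\|^2\le\sum_j(\nabla f_j(\ba)-\nabla f_j(\bb))'(\ba-\bb)\le2L\|\ba-\bb\|$. Hence
\begin{equation}\label{eq:crude}
\Delta(t)\le\frac{2L}{\mu}\le\frac{pC}{2n}.
\end{equation}
Second, for any nonnegative sequence $P(t)$ and any integer $h\ge1$,
\begin{equation}\label{eq:abel}
\sum_{t=2}^\tau(t-1)\big(P(t)-P(t+h)\big)\le h(\tau-1)\sup_tP(t),
\end{equation}
because the total coefficient of $P(t)$ on the left is at most $h$ for $2\le t\le\tau$ and at most $0$ for $t>\tau$.

Write $\Phi(t)=\Phi(y(t),\bz(t))$. By~\eqref{eq:crude}, $\Phi(t)\le n^2\Delta(t)\le npC/2$. At time $t$, draw a segment from $\bz_j(t)$ to $\bu_j(t)$ for every node $j$, and a segment from $\bu_j(t)$ to $\bz_i(t+1)$ for every $(j,i)\in E(t)$. Let $\ell(t)$ be the sum of their lengths. By~\eqref{eq:move},
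\begin{equation}\label{eq:step}
\sum_jy_j(t)\|\bu_j(t)-\bz_j(t)\|\le\frac{pC}{t}.
\end{equation}
So the segments of the first kind have total length at most $pC/(\delta t)$, and the triangle inequality gives $\Phi(y(t),\bu(t))\le\Phi(t)+2npC/t$. The segments of the second kind are controlled by Lemma~\ref{lem:key}, applied to~\eqref{eq:merge}, where each has a coefficient $y_i(t+1)m_{ij}(t)\ge\delta^2/n$. Since $1/\delta\le n^2/\delta^2$, we obtain
\begin{equation}\label{eq:length}
\ell(t)\le\frac n{\delta^2}\Big(\Phi(t)-\Phi(t+1)+\frac{3npC}{t}\Big).
\end{equation}

The segments drawn at times $t,\ldots,t+2B-1$ form a connected undirected graph. Indeed, the self-loops supply a chain $\bz_j(t),\bu_j(t),\bz_j(t+1),\ldots,\bz_j(t+2B)$ for each $j$, and these times include a block, whose edges join the $n$ chains together. A simple path from $\bz_j(t)$ to $\bz_k(t)$ uses no segment twice, so
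\[
\Delta(t)\le\sum_{s=t}^{t+2B-1}\ell(s)
\le\frac n{\delta^2}\Big(\Phi(t)-\Phi(t+2B)+\frac{6BnpC}{t}\Big).
\]
Multiplying by $t-1$, summing, and using~\eqref{eq:abel} with $h=2B$ proves the lemma with $K=(n/\delta^2)(Bn+6Bn)=7Bn^2/\delta^2$.

For the second value of $K$, let the graphs be regular with $\sigma<1$. Then $y_j(t)=1$ and $A(t)$ is doubly stochastic, so $A(t)$ commutes with the projection $\Pi=I-\1\1'/n$ and has norm at most $\sigma$ on the range of $\Pi$. Let $Z(t)$ be the matrix with rows $\bz_j(t)'$, and let $\Psi(t)=\|\Pi Z(t)\|_F$. By~\eqref{eq:crude}, $\Psi(t)\le\sqrt n\,\Delta(t)\le pC/2$. By~\eqref{eq:merge} and~\eqref{eq:step}, $\Psi(t+1)\le\sigma\Psi(t)+pC/t$. Therefore
\[
\Delta(t)\le2\Psi(t)\le\frac{2}{1-\sigma}\Big(\Psi(t)-\Psi(t+1)+\frac{pC}{t}\Big),
\]
and~\eqref{eq:abel} with $h=1$ gives $K=3/(1-\sigma)$.
\end{pf}

It remains to follow the center of mass.

\begin{pf}[Proof of Theorem~\ref{thm:rate}]
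The claims about $\delta$ are contained in Lemma~\ref{lem:mass}.

(a) By~\eqref{eq:move} and~\eqref{eq:merge}, the center of mass $\bar\bz(t)=\frac1n\sum_jy_j(t)\bz_j(t)$ obeys
\begin{equation}\label{eq:center}
\bar\bz(t+1)-\bz^*=\bar\bz(t)-\bz^*-\frac p{nt}\sum_j\bg_j(t).
\end{equation}
Fix $t\ge2$ and suppress it from the notation for a moment. Write $\bs_j=\nabla f_j(\bz_j)$ and $H=H_i(\bz_1,\ldots,\bz_n)$. Every point $\bv$ in the convex hull of $\bz_1,\ldots,\bz_n$, including $\bar\bz$, is within distance $\Delta$ of each $\bz_j$. It also lies in the ball of radius $D$, on which $f_j$ is $L_j$-Lipschitz. Strong convexity thus gives
\[
\bs_j'(\bar\bz-\bz^*)\ \ge\ \bs_j'(\bz_j-\bz^*)-L_j\Delta
\ \ge\ f_j(\bv)-f_j(\bz^*)+\frac{\mu_j}2\|\bz_j-\bz^*\|^2-2L_j\Delta .
\]
Sum over $j$, and add the two inequalities obtained for $\bv=\bz_i$ and $\bv=\bar\bz$. Since $F(\bar\bz)-F(\bz^*)\ge\frac\mu2\|\bar\bz-\bz^*\|^2$, this yields
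\begin{equation}\label{eq:inner}
2\sum_j\bs_j'(\bar\bz-\bz^*)\ge H+\frac\mu2\|\bar\bz-\bz^*\|^2-4L\Delta .
\end{equation}
Given the samples drawn before time $t$, the vector $\sum_j\bg_j$ has mean $\sum_j\bs_j$ and, by independence of the noise, second moment at most $S=L^2+\sum_jc_j^2$. Put $r(t)=\E\|\bar\bz(t)-\bz^*\|^2$. Taking the expected squared norm of~\eqref{eq:center}, and using~\eqref{eq:inner} and $p\mu/n\ge4$, we find
\[
r(t+1)\le\Big(1-\frac2t\Big)r(t)-\frac p{nt}\,\E\big[H(t)-4L\Delta(t)\big]+\frac{p^2S}{n^2t^2}.
\]
After multiplication by $nt(t-1)/p$, this implies
\[
(t-1)\,\E H(t)\le\frac np\big[(t-1)(t-2)r(t)-t(t-1)r(t+1)\big]+4L(t-1)\,\E\Delta(t)+\frac{pS}n .
\]
Sum over $t=2,\ldots,\tau$. The bracket telescopes to a nonpositive number, so by Lemma~\ref{lem:dis},
\[
\sum_{t=2}^\tau(t-1)\,\E H(t)\le p(\tau-1)\Big(4KLC+\frac Sn\Big).
\]
Dividing by $\tau(\tau-1)/2$ and using the convexity of $H_i$ gives~\eqref{eq:new}.

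(b) This is a comparison of constants. Since $n\ge2$ and $L\le C\le n\max_jB_j$, the right-hand side of~\eqref{eq:new} is at most
\[
\frac p\tau\Big((8K+1)Ln\max_jB_j+\sum_jc_j^2\Big).
\]
It suffices to show that $K\delta(1-\lambda)\le28/3$, for then $8K+1\le76/(\delta(1-\lambda))$. When $\lambda=\sigma$, take $K=3/(1-\sigma)$, and the product equals $3$. Otherwise take $K=7Bn^2/\delta^2$, and note that $\lambda=(1-a)^{1/k}$ with $a\le1/4$, so that $1-\lambda\le-\frac1k\ln(1-a)\le4a/(3k)$. In the general case $(a,k)=(n^{-nB},nB)$, and the product is at most $\frac{28}{3}\,n^{1-nB}/\delta\le\frac{28}3$. In the regular case $(a,k)=(1/(4n^3),B)$ and $\delta=1$, and the product is at most $7/(3n)$. Thus~(b) holds, with $K$ in~\eqref{eq:new} taken to be the smaller value whenever both are available.
\end{pf}

\section{Proof of Theorem~\ref{thm:bounded}}\label{sec:bounded}

Merging cannot take the points out of a ball centered at the origin. We show that a gradient step cannot do so either, once the ball is large and the stepsize is small.

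\begin{pf}[Proof of Theorem~\ref{thm:bounded}]
Let
\[
R=\max_j\frac{2(\|\nabla f_j(\mathbf 0)\|+c_j)}{\mu_j},\qquad
\rho(t)=\max\big\{R,\ \|\bz_1(t)\|,\ldots,\|\bz_n(t)\|\big\}.
\]
Fix $j$ and $t\ge1$, and write $\bz=\bz_j(t)$, $\beta=\alpha(t)/y_j(t)$ and $\bq=\nabla f_j(\bz)-\nabla f_j(\mathbf 0)$. The assumptions give $\bq'\bz\ge\mu_j\|\bz\|^2$, $\|\bq\|\le M_j\|\bz\|$ and $\mu_j\le M_j$. Also, $\|\bg_j(t)-\bq\|\le\mu_jR/2$ with probability~1. Hence, by~\eqref{eq:move},
\[
\|\bu_j(t)\|\le\|\bz-\beta\bq\|+\frac{\beta\mu_j}2R\le\gamma_j(t)\rho(t),
\qquad\text{where }\gamma_j(t)=\sqrt{1-2\beta\mu_j+\beta^2M_j^2}+\frac{\beta\mu_j}2 .
\]
The numbers $\gamma_j(t)$ are deterministic. By Lemma~\ref{lem:mass}, $\beta\le\alpha(t)/\delta\to0$. For all large $t$ we thus have $\beta\le\mu_j/M_j^2$, and then $\gamma_j(t)\le\sqrt{1-\beta\mu_j}+\beta\mu_j/2\le1$.

By~\eqref{eq:merge}, each $\bz_i(t+1)$ is a convex combination of the $\bu_j(t)$. So $\rho(t+1)\le\gamma(t)\rho(t)$, where $\gamma(t)=\max\{1,\gamma_1(t),\ldots,\gamma_n(t)\}$. All but finitely many $\gamma(t)$ equal $1$, and $\rho(1)$ is deterministic, so we may take $D=\rho(1)\prod_{t\ge1}\gamma(t)$.
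\end{pf}

\section{Conclusion}\label{sec:concl}

We have derived the convergence theorem of~\cite{NO16} from the decrease of a sum of pairwise distances, without a theory of matrix products. Connectivity was needed only to keep the masses away from zero and to join the tracks of the nodes within a block.

Two questions are left by the argument. The only part of the factor $Bn^2/\delta^2$ that can be exponential in $n$ comes from the smallest mass $\delta$, and we do not know whether its exponent can be lowered from two to one. Also, inequality~\eqref{eq:length} holds for any graph sequence with $\delta>0$, and it uses the stepsize only through~\eqref{eq:step}. It would be worth finding out whether it shortens the analysis of push-sum methods with delays or lost messages, such as that of~\cite{SOP}.

\end{document}
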